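# Max-multiflow/min-multicut with whole units of demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an undirected graph with integer capacities and $k$ terminal pairs. We prove that the minimum multicut is at most $O(\log k)$ times the maximum value of a multiflow in which every pair exchanges an integer amount. Capacities are respected exactly, and a unit may be split among several paths. The factor is best possible. The proof gives an $O(\log k)$-approximation for the unweighted all-or-nothing multicommodity flow problem, for which the best published ratio is $O(\log^2 k)$.

We also prove that, in every undirected graph with integer capacities, the largest integer demand satisfying the cut-condition is within an absolute constant factor of the largest fractional one. The same method replaces $\log k$ by a constant when the support graph excludes a fixed minor.

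## 1. Introduction

Let $G=(V,E)$ be an undirected support graph and let $H=(V,R)$ be a loopless demand graph with $k$ edges. Every edge of $G+H$ has a positive integer weight, which is a capacity on $E$ and an amount of demand on $R$. We denote the weights by $w$ and consider the vectors $x\in\mathbb R^R$ with

$$0\le x_h\le w_h\qquad\text{for all }h\in R. \tag{1}$$

Such a vector is *routable* if some fractional multiflow sends $x_h$ between the ends of each $h\in R$ within the capacities. It satisfies the *cut-condition* if

$$x(\delta_H(S))\le w(\delta_G(S))\qquad\text{for all }S\subseteq V. \tag{2}$$

Maximizing $x(R)$ gives four numbers.

| | $x$ integer | $x$ real |
|---|---|---|
| $x$ routable | $\alpha$ | $\nu^*$ |
| $x$ satisfies (2) | $\kappa$ | $\kappa^*$ |

Let $\nu$ be the maximum value of a multiflow that obeys (1) and is integer on every path. A *cover* is a subset of $E\cup R$ meeting every circuit of $G+H$ that has exactly one edge in $R$, and $\tau$ is the minimum weight of a cover. When the amounts of demand are large, $\tau$ is the minimum capacity of a multicut separating the $k$ pairs. One always has

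$$\nu\le\alpha\le\nu^*\le\kappa^*\le\tau\qquad\text{and}\qquad\alpha\le\kappa\le\kappa^*. \tag{3}$$

Cornaz [9] proved that all six numbers coincide when $G+H$ is series–parallel. His quantities min-mflowloss, min-cutcond and max-multicut are $w(R)-\nu$, $w(R)-\kappa$ and $w(R)-\tau$. He asked whether theorems on the cut-condition can be turned into max-multiflow/min-multicut relations.

For arbitrary graphs, Garg, Vazirani and Yannakakis [13] showed that $\tau=O(\log k)\,\nu^*$. The factor is constant when $G$ excludes a fixed minor [17,19]. No such relation holds for $\nu$, since there are planar support graphs with $\nu=1$ and $\tau=\Omega(k)$ [14].

Computing $\alpha$ is the *all-or-nothing multicommodity flow problem* of Chekuri, Khanna and Shepherd [6], usually stated with unit demands. They obtained $\nu^*=O(\log^2k)\,\alpha$ together with an algorithm [5]. Combined with [13], this gives $\tau=O(\log^3k)\,\alpha$. The problem is hard to approximate within $\log^{1/2-\varepsilon}|V|$, under a standard complexity assumption [2]. Bansal, Jambulapati and Saranurak [3] record $O(\log^2k)$ as the best known ratio and ask whether $\log^{1+o(1)}k$ can be reached. Constant ratios are known for planar graphs [16] and for graphs of bounded tree-width [7].

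Our aim is to find how much of the series–parallel equality survives in arbitrary graphs when demands are kept in whole units. We prove three relations:

$$\tau=O(\log (k+1))\,\alpha,\qquad \kappa^*=O(1)\,\kappa,\qquad \tau=O(\gamma^{11})\,\alpha. \tag{4}$$

Here $\gamma\ge1$ is any bound on the ratio of minimum multicut to maximum fractional multiflow that holds in $G$ for all capacities and all lists of pairs.

The first relation is tight. It says that the theorem of [13] loses only a constant factor when every pair must exchange an integer amount, and it answers the question of [3]. The second says that Cornaz's cut-condition problem, in its maximization form, has a bounded integrality gap in all graphs. The third extends the constant bounds for $\alpha$ to every proper minor-closed class. All three concern the total amount of demand, with no profits attached to the pairs. We give a polynomial algorithm for the first and claim only existence for the other two. The constants are large and are not optimized.

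Several tools are borrowed. Region growing comes from [13]. Grouping terminals along a tree, and using edge-connectivity to avoid overloading that tree, come from [5,6]. Routing through intermediate destinations goes back to [20]. Section 4 uses the barrier method of [4,10], the link between effective resistance and thin subgraphs (see [1]), and vertex sampling as in the construction of fault-tolerant spanners [11].

Section 2 reduces exact feasibility to an inequality between distances of subtrees. Sections 3, 4 and 5 prove the three relations of (4), in that order.

## 2. Preliminaries

### 2.1. Basics

Replacing an edge of weight $w_e$ by $w_e$ parallel edges of weight $1$ changes none of the numbers in (3). For $\tau$, note that an inclusionwise minimal cover consists of whole parallel classes. Unless stated otherwise, all weights are therefore $1$. We write $s_h,t_h$ for the ends of a demand $h$, and we identify a set of demands with its incidence vector. A vertex set *contains* a demand if it contains both of its ends.

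Metrics may vanish on distinct points. For a metric $d$ on $V$ and a set $J$ of edges, $d(J)$ is the sum of the distances between the ends of the edges of $J$. The *cut metric* of $S\subseteq V$ is $1$ on the pairs split by $S$ and $0$ on the others. Consider the inequality

$$\sum_{h\in R}x_h\,d(h)\le d(E). \tag{5}$$

By linear programming duality, $x$ is routable if and only if (5) holds for all metrics [18, Chapter 70]. The cut-condition says that (5) holds for all cut metrics.

For $F\subseteq E$, let $\operatorname{sep}F$ be the set of demands whose ends lie in different components of $G-F$. Summing (2) over these components gives

$$x(\operatorname{sep}F)\le|F|. \tag{6}$$

This also proves $\kappa^*\le\tau$.

We use the theorem of Nash-Williams and Tutte that a $2m$-edge-connected graph has $m$ edge-disjoint spanning trees. These can be found in polynomial time [18, Chapter 51]. Doubling every edge shows that a $3$-edge-connected graph has three spanning trees with no edge common to all three.

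### 2.2. Six forests and their hubs

Call a vertex *small* if it has degree at most $2$, and an edge *pendant* if it has an end of degree $1$.

**Lemma 2.1.** *One can find in polynomial time an integer $q$, a set of $q$ demands joined by disjoint paths, a set $F^\circ\subseteq E$ with $|F^\circ|\le5q$, and a graph $G'=(V',E')$ with at most $q$ components, such that:*

(i) *$G'$ arises from $G-F^\circ$ by deleting the components that contain no demand and shrinking disjoint connected vertex sets, each containing no demand and left by at most two edges;*

(ii) *no two small vertices of $G'$ are adjacent;*

(iii) *$G'$ has maximal spanning forests $T_1,\dots,T_6$ such that each non-pendant edge lies in at most five of them.*

**Proof.** Whenever the deletion of at most two edges increases the number of components containing a demand, delete these edges and put them in $F^\circ$. Let $q$ be the final number of such components. Then $|F^\circ|\le2q$, and we can route one demand in each of them. Discard the other components.

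Next, shrink connected sets of at least two vertices that contain no demand and are left by at most two edges, for as long as possible. Afterwards, if the deletion of at most two edges splits a component, at most one of the resulting parts contains a demand, and every other part is a single vertex.

Suppose that two small vertices $a,b$ are adjacent. As $\{a,b\}$ was not shrunk, it contains a demand. Deleting the edges that leave it therefore cuts off only single vertices, so its component has at most three edges. Put these edges in $F^\circ$ and discard the component. Doing this wherever it applies gives (i), (ii) and $|F^\circ|\le5q$.

In a component of $G'$, delete the vertices of degree $1$, and replace each vertex that has degree $2$ in $G'$ by an edge, possibly a loop. The resulting graph is a single vertex or is $3$-edge-connected. Indeed, a bond of size at most $2$ in it would give a bond of the same size in $G'$ with a non-small vertex on each side, whereas one side must be a single small vertex.

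Take three spanning trees of this graph with no common edge. Each gives two spanning trees of the component as follows. Both contain all pendant edges. At a vertex of degree $2$ whose replacing edge is in the tree, both contain its two edges. At any other vertex of degree $2$, the first tree takes one of the two edges and the second tree takes the other. This proves (iii). □

We keep this notation throughout. Note that $q\le\nu$. Each demand of $R'=R\setminus\operatorname{sep}F^\circ$ has two distinct ends in $G'$.

Let $x\in[0,1]^{R'}$. A demand $h$ with $x_h>0$ has two *stubs* of weight $x_h$, one located at each end. A *hub* $A$ is a set of stubs together with a tree $(V(A),E(A))$ that contains their locations. Its weight $x(A)$ is the total weight of its stubs.

**Lemma 2.2.** *Let $\Delta>2$ and $1\le i\le6$. The stubs can be partitioned into hubs of weight at most $\Delta$ whose trees are edge-disjoint subtrees of $T_i$, so that at most $q$ hubs have weight less than $\Delta/2$.*

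**Proof.** Root each component of $T_i$ and attach the stubs as new leaves. Take a deepest vertex $v$ with weight at least $\Delta/2$ below it. Every branch at $v$ has weight less than $\Delta/2$, so some of these branches have total weight between $\Delta/2$ and $\Delta$. Together with $v$, they form a hub. Remove these branches and repeat. What remains of a component forms at most one further hub. □

We call this partition the $i$th *system*. Let $A_h^i$ and $B_h^i$ be its hubs that contain the stubs of $h$ at $s_h$ and at $t_h$. They may coincide. For a metric $d$ on $V'$, let $d(A,B)$ be the least distance between $V(A)$ and $V(B)$, and define $d(A,v)$ in the same way.

Two demands *conflict* if they have stubs in a common hub of some system, or if they have a common end that is small in $G'$. A set $M$ of demands with $x_h>0$ is *compatible* if no two distinct members conflict.

**Lemma 2.3.** *Let $M$ be compatible, and consider the inequalities*

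$$\sum_{h\in M}d(A_h^i,B_h^i)\le\tfrac16\,d(E')\qquad(i=1,\dots,6). \tag{7}$$

*If (7) holds for all metrics on $V'$, then $M$ is routable in $G$. If (7) holds for all cut metrics on $V'$, then $M$ satisfies the cut-condition in $G$.*

**Proof.** Let $d$ be a metric on $V$, or a cut metric in the second case. We show that $d(M)\le d(E)$.

Define a map $\pi:V'\to V$. A non-small vertex of $G'$ is a vertex of $G$, and $\pi$ fixes it. Let $z$ be small, with preimage $Z\subseteq V$ and with neighbours $u,v$, where $u=v$ if there is only one neighbour. Let $E_z$ be the set of edges of $G-F^\circ$ with an end in $Z$. By Lemma 2.1(ii), $u$ and $v$ are not small and the sets $E_z$ are pairwise disjoint.

At most one demand of $M$ has an end in $Z$. Let $s_z$ be this end, or let $s_z=u$ if there is none. Let $\pi(z)$ be the median of $u,v,s_z$ in a spanning tree of the connected graph formed by $E_z$. Then

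$$d(\pi(z),u)+d(\pi(z),v)+d(\pi(z),s_z)\le d(E_z), \tag{8}$$

and $\pi(z)=u$ if $u=v$.

The metric $d'(a,b)=d(\pi(a),\pi(b))$ vanishes on pendant edges, and it is a cut metric if $d$ is one. For every $i$ and every $h\in M$,

$$d'(h)\le d'\big(E(A_h^i)\cup E(B_h^i)\big)+d'(A_h^i,B_h^i).$$

Compatibility and (7) give $d'(M)\le d'(T_i)+\frac16d'(E')$. Averaging over $i$ and using Lemma 2.1(iii), we get $d'(M)\le d'(E')$. By (8),

$$d(M)\le d'(M)+\sum_zd(\pi(z),s_z)\le d'(E')+\sum_zd(\pi(z),s_z)\le d(E).\qquad\square$$

## 3. A logarithmic min–max relation

**Theorem 3.1.** *For every undirected instance with positive integer weights and $k$ demand edges,*

$$\tau=O\big(\log(1+\min\{k,\alpha\})\big)\,\alpha .$$

*Moreover, a deterministic polynomial algorithm finds a routable integer vector $x$ satisfying (1) and a cover of weight $O(\log(k+1))\,x(R)$.*

We use a linear program in which each demand must also spread flow over many edges of a known cover. Its primal solutions can be rounded with a constant loss and a small additive error. Its dual solutions cut the graph into parts whose covers are polynomially smaller, so the logarithmic losses of the recursion form a geometric series.

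Let $N\ge2$ be an integer, let $F$ be a cover with $|F|\le N$, and put $Q=\lceil N^{2/3}\rceil$. For each edge of $F$, place a *mark* at one of its ends. Marks placed at the same vertex are regarded as distinct.

A *bundle* for a demand $h$ consists of an $s_ht_h$-path of $G$ with value $1$, and $Q$ paths of $G$ from $s_h$ to distinct marks, each with value $1/Q$. We pack bundles fractionally, so that every edge of $G$ carries at most $1$ and the bundles of each demand have total coefficient at most $1$. Let $X$ be the maximum sum of the coefficients. Then $X\le\nu^*\le N$.

The dual program gives $\ell\in\mathbb R_+^E$ and $z\in\mathbb R_+^R$ with $\ell(E)+z(R)=X$ and

$$z_h+\ell(P)+\frac1Q\sum_{j=1}^Q\ell(P_j)\ge1\qquad\text{for every bundle }(P,P_1,\dots,P_Q)\text{ of }h. \tag{9}$$

Shortest path computations separate (9), so both programs can be solved in polynomial time.

**Proposition 3.2.** *One can find in polynomial time a partition of $V$ and a set $F_0\subseteq E\cup R$ with $|F_0|\le14X\ln(14N)$, such that $F_0$ includes all edges of $G$ between different parts, and every part containing a demand outside $F_0$ has fewer than $Q$ marks.*

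**Proposition 3.3.** *There is an absolute constant $C_1\ge1$ such that one can find in polynomial time a routable set $M_0\subseteq R$ with $X\le C_1(|M_0|+N^{2/3})$.*

Put $C_2=28C_1$. Choose $N_0\ge14$ such that $C_2N^{2/3}\ln N\le N/12$ for all $N\ge N_0$, and put $C=\max\{6C_2,2N_0\}$. Given $(G,R,F,N)$, the following algorithm returns a routable set $M$ and a cover $F^*$.

- **(A)** Suppose that $N<N_0$. If some demand $h$ has its ends connected in $G$, return $M=\{h\}$ and $F^*=F$. If there is no such demand, return $M=F^*=\emptyset$.
- **(B)** Apply Proposition 3.2. Each part containing a demand outside $F_0$ induces an instance, whose demands are those outside $F_0$. The edges of $F$ in this instance form a cover of size at most $Q-1$. Run the algorithm on it with parameter $Q-1$.
- **(C)** Let $F^*$ be the union of $F_0$ and the covers returned in (B). Let $M$ be the larger of $M_0$ and the union of the routable sets returned in (B).
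- **(D)** If $|F^*|>N/2$, return $M$ and $F^*$. Otherwise return the result of the algorithm on $(G,R,F^*,\lfloor N/2\rfloor)$.

We first derive the theorem from the two propositions.

**Proof of Theorem 3.1.** The parts in (B) are disjoint, so $M$ is routable. A circuit with exactly one demand that avoids $F_0$ lies in one part, so $F^*$ is a cover. We show by induction on $N$ that the output satisfies

$$|F^*|\le C\,|M|\ln N. \tag{10}$$

This is clear in (A) and in the second case of (D). In the first case of (D), we use $\ln(14N)\le2\ln N$ and $2\le Q-1\le N^{2/3}$ to get

$$|F^*|\le C_2\big(|M|+N^{2/3}\big)\ln N+\tfrac23C|M|\ln N\le\tfrac56C|M|\ln N+\tfrac N{12}.$$

Since $N/12<|F^*|/6$, this proves (10).

If $\tau\ge1$, take a minimum cover and $N=\tau+1$. Then $\tau\le C\alpha\ln(\tau+1)$. As $\ln(\tau+1)\le\sqrt\tau$, we get $\tau\le C^2\alpha^2$, and hence $\tau=O(\log(\alpha+1))\,\alpha$.

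Now return to the weighted instance with $k$ demand edges. Compute $\nu^*$ and, by [13], a cover $F$ of weight $O(\log(k+1))\,\nu^*$. To apply [13], represent each bound $w_h$ by a pendant edge of capacity $w_h$. If $\nu^*\ge2k$, round an optimal routable vector down. This leaves at least $\nu^*/2$, and we are done.

Otherwise $N=\max\{2,w(F)\}=O(k\log(k+1))$. Truncate all weights at $N+1$, pass to unit weights, and run the algorithm. If $|F^*|>N$, keep $F$. If not, a minimal cover inside $F^*$ uses no truncated edge, so it is a cover of the original instance with the same weight. In both cases (10) gives the required bound.

Finally, let $g(N)$ bound the number of calls that involve a given vertex. Then $g(N)\le1+g(Q-1)+g(\lfloor N/2\rfloor)$ for $N\ge N_0$, so $g(N)\le N$ by induction. The running time is therefore polynomial. □

**Proof of Proposition 3.2.** Put in $F_0$ the demands with $z_h\ge1/3$. There are at most $3z(R)$ of them.

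We remove balls from $G$ one at a time. In the current graph, let $B(t)$ be the ball of $\ell$-radius $t$ about a vertex $v$. Let $\operatorname{vol}(t)$ be the total length of the edges inside $B(t)$, plus $t-\operatorname{dist}_\ell(v,p)$ for each edge that leaves $B(t)$ from a vertex $p$. This function is nondecreasing, and its derivative is $|\delta(B(t))|$ except at finitely many points.

If no edge leaves $B(1/14)$, take this ball as a part. Otherwise $\operatorname{vol}(1/14)\ge1/14$. Since $\operatorname{vol}(1/7)\le\ell(E)\le N$, some $t\in[1/14,1/7]$ satisfies

$$|\delta(B(t))|\le14\ln(14N)\operatorname{vol}(t).$$

Take $B(t)$ as a part and put the edges leaving it in $F_0$. In either case, delete the ball and continue. The volumes used add up to at most $\ell(E)$, which gives the bound on $|F_0|$.

Each part has diameter at most $2/7$. If a part contained $Q$ marks and a demand $h\notin F_0$, the left side of (9) would be less than $1/3+2/7+2/7<1$ for some bundle. □

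**Proof of Proposition 3.3.** Let $x_h$ be the total coefficient of the bundles of $h$ in an optimal packing. Thus $h$ sends $x_h$ to $t_h$ and another $x_h$ to the marks, and no mark receives more than $x_h/Q$ from it.

Apply Lemma 2.1. If the paths of $h$ that meet $F^\circ$ carry more than $x_h/2$, reset $x_h$ to $0$. This loses weight at most $2|F^\circ|\le10q$. For every other demand, delete the paths that meet $F^\circ$, and scale each of its two flows back to value $x_h$. The scaling factors are at most $2$. We obtain probability distributions $\mu_h\le2/Q$ on the marks located in $G'$ such that, for every metric $d$ on $V'$,

$$\sum_hx_h\Big(d(h)+\sum_a\mu_h(a)\,d(s_h,a)\Big)\le2\,d(E'). \tag{11}$$

In particular, the demands with an end at a given small vertex have weight at most $4$.

Form the six systems with $\Delta=200$. For a hub $A$, let $\mu_A$ be the weighted average of the distributions $\mu_h$ over the stubs of $A$. For each ordered pair $(a,b)$ of marks, put

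$$P_h^i(a,b)=\mu_{A_h^i}(a)\,\mu_{B_h^i}(b),\qquad W^i(a,b)=\sum_hx_hP_h^i(a,b).$$

Each $P_h^i$ is a probability distribution whose entries are at most $\eta=4/Q^2$.

*Selection.* Put $\varepsilon=1/6000$. Start with $M=\emptyset$ and with loads $\lambda^i(a,b)=0$. A pair $(a,b)$ is *$i$-open* if $\lambda^i(a,b)+\eta\le\varepsilon W^i(a,b)$. For as long as possible, choose a demand $h\notin M$ with $x_h>0$ such that:

1. all its hubs have weight at least $\Delta/2$;
2. it conflicts with no member of $M$;
3. for each $i$, the $i$-open pairs have $P_h^i$-measure at least $1/2$.

Add $h$ to $M$ and, for each $i$, add $P_h^i(a,b)$ to the load of every $i$-open pair. The inequalities $\lambda^i\le\varepsilon W^i$ are maintained.

The total of $\lambda^i$ is at most $|M|$. So the pairs that are not $i$-open have $W^i$-measure at most $(|M|+\eta N^2)/\varepsilon$. By the definition of $W^i$, the demands that violate condition 3 for this $i$ have at most twice that weight. When the selection stops,

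$$X\le10q+3\Delta q+(12\Delta+8)|M|+\frac{12}{\varepsilon}\big(|M|+4N^{2/3}\big). \tag{12}$$

*Routability.* Fix $i$ and a metric $d$ on $V'$, and omit the index $i$. Put $\zeta(A)=\sum_a\mu_A(a)\,d(A,a)$. From (11) and $d(t_h,a)\le d(h)+d(s_h,a)$ we get

$$\sum_Ax(A)\,\zeta(A)\le4\,d(E'). \tag{13}$$

For all $h,a,b$ we have

$$d(a,b)\le d(A_h,a)+d(E(A_h))+d(h)+d(E(B_h))+d(B_h,b).$$

Multiply by $x_hP_h(a,b)$ and sum. The trees of the hubs are edge-disjoint, so (11) and (13) give

$$\sum_{a,b}W(a,b)\,d(a,b)\le(\Delta+6)\,d(E'). \tag{14}$$

Let $h\in M$ with $A_h\ne B_h$; the other members of $M$ contribute nothing to (7). Multiply the inequality

$$d(A_h,B_h)\le d(A_h,a)+d(a,b)+d(B_h,b)$$

by $P_h(a,b)$, and sum over the pairs that were open when $h$ was chosen. Then sum over $h$. The hubs involved are distinct and have weight at least $\Delta/2$. By (13) and (14),

$$\frac12\sum_{h\in M}d(A_h,B_h)\le\frac2\Delta\sum_Ax(A)\zeta(A)+\sum_{a,b}\lambda(a,b)d(a,b)\le\Big(\frac8\Delta+\varepsilon(\Delta+6)\Big)d(E').$$

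The last coefficient is less than $1/12$. Thus (7) holds, and $M$ is routable by Lemma 2.3. Let $M_0$ be the larger of $M$ and the set of $q$ demands from Lemma 2.1. The proposition follows from (12). □

**Corollary 3.4.** *The unweighted all-or-nothing multicommodity flow problem, in undirected graphs with integer capacities and $k\ge2$ unit demands, has a deterministic $O(\log k)$-approximation algorithm that exceeds no capacity.*

**Proof.** The cover found in Theorem 3.1 has weight at least $\tau\ge\alpha$. □

**Example 1.** The factor $\log k$ cannot be improved, even if $\alpha$ is replaced by $\kappa^*$. Let $G$ be the $n$-cube with unit capacities. Join every two vertices at distance at least $n/4$ by a demand of amount $|E|$, so that $k\le4^n$. Summing (2) over the $n$ coordinate cuts gives $\kappa^*\le4|E|/n$.

A component left by a multicut lies in a ball of radius $n/4$, so it has at most $2^{0.82n}$ vertices. A set of $m$ vertices of the cube spans at most $\frac12m\log_2m$ edges [15]. Hence $\tau\ge0.18|E|=\Omega(\log k)\,\kappa^*$.

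## 4. The cut-condition

By Example 1, the cut-condition does not determine the minimum multicut up to a constant factor. Requiring integer demands, however, costs only a constant.

**Theorem 4.1.** *For every undirected instance with positive integer weights, $\kappa^*=O(1)\,\kappa$, with an absolute constant.*

Say that $F\subseteq E'$ *disconnects* two hubs $A,B$ if $G'-F$ has no path between $V(A)$ and $V(B)$. The following statement is stronger than the theorem needs, and we use it again in Section 5.

**Proposition 4.2.** *There is an absolute constant $C_3\ge1$ with the following property. For every integer $r\ge2$, there are six systems of hubs and a compatible set $M$ such that*

$$\kappa^*\le C_3\,r^5(|M|+q)$$

*and, for each $i$, every $F\subseteq E'$ disconnects $A_h^i$ from $B_h^i$ for at most $C_3|F|/\sqrt r$ demands $h\in M$.*

**Proof of Theorem 4.1.** Take $r=\lceil36C_3^2\rceil$. Let $d$ be the cut metric of $S\subseteq V'$. If $d(A_h^i,B_h^i)=1$, then $\delta_{G'}(S)$ disconnects these hubs. So (7) holds for cut metrics, and $|M|\le\kappa$ by Lemma 2.3. Also $q\le\nu\le\kappa$. □

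The proposition relies on a selection lemma, which is a variant of the barrier argument of [4,10].

**Lemma 4.3.** *Consider a nonempty finite set of items $h$ with weights $x_h>0$ of sum $X$, and a symmetric reflexive conflict relation in which each item conflicts with weight at most $\Lambda$. For $\beta=1,\dots,b$, let $S_{h\beta}$ be positive semidefinite matrices with*

$$\operatorname{tr}S_{h\beta}\le1,\qquad\sum_hx_hS_{h\beta}\preceq\Lambda I.$$

*Then there is a set $M$ of at least $X/(16b\Lambda)$ items, no two of which conflict, such that $\sum_{h\in M}S_{h\beta}\preceq5I$ for all $\beta$.*

**Proof.** If $X\le16b\Lambda$, take a single item. Otherwise put $\sigma=8\Lambda/X\le1/2$. We add items one at a time. With $m=|M|$, $u=4+m\sigma$ and $W_\beta=\sum_{h\in M}S_{h\beta}$, we maintain

$$W_\beta\prec uI,\qquad\Phi(u):=\sum_\beta\operatorname{tr}\big((uI-W_\beta)^{-1}-u^{-1}I\big)\le bm.$$

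Suppose that $m\le X/(16b\Lambda)$. Put $u'=u+\sigma$ and $K_\beta=(u'I-W_\beta)^{-1}$. The matrices

$$K'_\beta=K_\beta-I/u',\qquad K''_\beta=K_\beta^2-I/u'^2$$

are positive semidefinite. Put $t=\sum_\beta\operatorname{tr}K''_\beta$. The function $\Phi$ is convex on $[u,\infty)$ and has derivative $-t$ at $u'$. Therefore

$$\sum_\beta\operatorname{tr}K'_\beta=\Phi(u')\le bm-\sigma t. \tag{15}$$

By Markov's inequality, each of the two conditions

$$\sum_\beta\operatorname{tr}(K'_\beta S_{h\beta})\le\frac14,\qquad\sum_\beta\operatorname{tr}(K''_\beta S_{h\beta})\le\frac{4\Lambda t}X$$

fails on weight at most $X/4$. The items that conflict with $M$ have weight at most $X/16$. So some item $h$ satisfies both conditions and has no conflict with $M$.

For this item, $\operatorname{tr}(K_\beta S_{h\beta})\le1/4+1/u'\le1/2$. Hence $W_\beta+S_{h\beta}\prec u'I$. Since $(1-y)^{-1}\le1+2y$ for $0\le y\le1/2$,

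$$(u'I-W_\beta-S_{h\beta})^{-1}\preceq K_\beta+2K_\beta S_{h\beta}K_\beta .$$

Adding $h$ therefore raises $\Phi(u')$ by at most $2b/u'^2+8\Lambda t/X\le b+\sigma t$. By (15), the invariant is preserved.

We stop as soon as $m>X/(16b\Lambda)$. At that point $u\le4+\frac12+\sigma\le5$. □

**Proof of Proposition 4.2.** We give each demand many electrical flows, each running through its own two hubs and one colour class of hubs. A hub cut by $F$ then disturbs essentially only one colour.

*Step 1: passing to $G'$.* Let $x^*$ attain $\kappa^*$. Choose $\hat F$ with $F^\circ\subseteq\hat F\subseteq E$ that maximizes $x^*(\operatorname{sep}\hat F)-2|\hat F|$. Comparing with $F^\circ$ and using (6), we get

$$x^*(\operatorname{sep}\hat F)\le|\hat F|\le2|F^\circ|\le10q.$$

Let $x$ be $0$ on $\operatorname{sep}\hat F$ and $x^*/2$ elsewhere, and put $X=x(R')$. Then $\kappa^*\le2X+10q$. Comparing $\hat F$ with $\hat F\cup F$ shows that $x$ satisfies (6) in $G'$ for every $F\subseteq E'$. From now on, $\operatorname{sep}$ refers to $G'$.

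Form the six systems with $\Delta=r^2$. If $X\le\Delta q$, take $M=\emptyset$. Otherwise each system has $n\le4X/\Delta+q\le5X/r^2$ hubs.

*Step 2: colouring the hubs.* Fix a system. Let $Y$ be the multigraph on its hubs whose edges are the demands $h$ with $x_h>0$ and $A_h\ne B_h$. For a set $U$ of hubs, let $\deg_U$ denote the $x$-weighted degree in $Y[U]$. Give each edge $g=AB$ of $Y[U]$ the conductance

$$c_U(g)=\frac{x_g}{r+\deg_U(A)+\deg_U(B)}.$$

Then $c_U(g)\le x_g/r$, and the conductances at any hub add up to at most $1$. Enlarging $U$ does not increase $c_U(g)$.

Colour the hubs independently and uniformly with $r$ colours, and let $U_1,\dots,U_r$ be the colour classes. For an edge $h=AB$ of $Y$ and a colour $j$, put $U=U_j\cup\{A,B\}$. Let $\Omega_{hj}$ be the effective resistance between $A$ and $B$ in $(Y[U],c_U)$. We claim that

$$\sum_{h\in E(Y)}x_h\,\mathbb E\sqrt{\Omega_{hj}}\le6X. \tag{16}$$

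Let $y$ be the total weight of the edges between $A$ and $B$, and put

$$\theta=3+\frac{\deg_U(A)+\deg_U(B)-2y}{r}.$$

Then $\mathbb E\theta\le3+2\Delta/r^2=5$. If $y\ge r$, the edges between $A$ and $B$ alone give $\Omega_{hj}\le\theta$. If $y<r$, then $c_U(h)\ge x_h/(r\theta)$. In both cases,

$$x_h\Omega_{hj}/\theta\le x_h+r\,c_U(h)\,\Omega_{hj}.$$

By Foster's theorem [12], the sum over the edges of a network of conductance times effective resistance is at most the number of vertices. Apply this to $Y[U_j]$. The set $U$ is distributed as $U_j$ conditioned on containing $A$ and $B$, an event of probability $r^{-2}$. Hence

$$\sum_h\mathbb E[c_U(h)\Omega_{hj}]\le r^2\,\mathbb E|U_j|=rn.$$

It follows that $\sum_hx_h\mathbb E[\Omega_{hj}/\theta]\le X+r^2n\le6X$. Now (16) follows from $2\sqrt\Omega\le\Omega/\theta+\theta$.

Put $\rho=10^6$, and call $j$ *good* for $h$ if $\Omega_{hj}\le\rho$. Colour all six systems in this way. A demand with $x_h>0$ is *usable* if it has at least $r/2$ good colours in every system in which its two hubs differ. By (16) and Markov's inequality, the unusable demands have expected weight at most $72X/1000$. Fix colourings for which the usable demands have weight at least $0.9X$.

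*Step 3: selecting the demands.* Again fix a system. Let $L_j$ be the Laplacian of $Y$ in which each edge $g$ has conductance $x_g/r^3$, increased by $c_{U_j}(g)$ if $g$ lies in $Y[U_j]$.

Let $j$ be good for $h=AB$, and let $f$ be the unit electrical flow from $A$ to $B$ in $(Y[U],c_U)$. Its energy $\sum_gf_g^2/c_U(g)$ is at most $\rho$. Orient the edges so that $f\ge0$, with all edges at $A$ leaving $A$ and all edges at $B$ entering $B$. Call the edges of $Y[U]$ at $A$ or $B$ *outer*, and the remaining ones *inner*.

For a real function $\psi$ on the hubs, let $\nabla_g\psi$ be its value at the tail of $g$ minus its value at the head. Define the linear form

$$\xi_{hj}(\psi)=\sum_{g\text{ inner}}f_g\nabla_g\psi=\psi(A)-\psi(B)-\sum_{g\text{ outer}}f_g\nabla_g\psi. \tag{17}$$

Inner edges lie in $Y[U_j]$ and satisfy $c_U\le c_{U_j}$. By the Cauchy–Schwarz inequality, the first expression gives $\xi_{hj}(\psi)^2\le\rho\,\psi^TL_j\psi$. So there is a vector $v_{hj}$ in the range of $L_j$, of norm at most $1$, with

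$$\xi_{hj}(\psi)=\sqrt\rho\;v_{hj}^TL_j^{1/2}\psi.$$

The second expression in (17) gives

$$\xi_{hj}(\psi)^2\le2(\psi(A)-\psi(B))^2+\frac{2\rho}r\sum_{g\text{ outer}}x_g(\nabla_g\psi)^2.$$

A given edge is outer for demands of total weight at most $2\Delta$. Summing over the demands for which $j$ is good, we get

$$\sum_hx_h\,\xi_{hj}(\psi)^2\le(2+4\rho r)\,r^3\,\psi^TL_j\psi,$$

and therefore $\sum_hx_hv_{hj}v_{hj}^T\preceq5r^4I$.

Let $D_{hj}$ be the diagonal matrix indexed by the hubs, whose entry at $Z\in U_j\setminus\{A,B\}$ is half the total $c_U$-conductance of the outer edges at $Z$, and whose other entries are zero. Then

$$\operatorname{tr}D_{hj}\le1,\qquad\sum_hx_hD_{hj}\preceq\frac{\Delta^2}{2r}I\preceq5r^4I.$$

Put $v_{hj}=0$ and $D_{hj}=0$ if the hubs of $h$ coincide or if $j$ is not good for $h$.

A demand conflicts with weight at most $12r^2+4\le5r^4$. Apply Lemma 4.3 to the usable demands, with $\Lambda=5r^4$ and with the $b=12r$ families $v_{hj}v_{hj}^T$ and $D_{hj}$ from the six systems. We obtain a compatible set $M$ with $|M|\ge X/(1100r^5)$, which gives the bound on $\kappa^*$. Moreover, in each system and for each colour $j$,

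$$\sum_{h\in M}\xi_{hj}(\psi)^2\le5\rho\,\psi^TL_j\psi,\qquad\sum_{h\in M}D_{hj}\preceq5I. \tag{18}$$

Here and below, sums include only the pairs $(h,j)$ with $j$ good for $h$.

*Step 4: counting disconnected hubs.* Fix a system and $F\subseteq E'$. Assign orthonormal vectors to the components of $G'-F$, and let $\varphi(v)$ be the vector of the component containing $v$. For each hub $Z$, let $\psi(Z)$ be the value of $\varphi$ at some vertex of $V(Z)$. We apply (17) and (18) to $\psi$ coordinate by coordinate.

Call a hub *broken* if its tree meets $F$. There are at most $|F|$ broken hubs. We have $\|\nabla_g\psi\|^2\le2$, and $\nabla_g\psi=0$ unless $g\in\operatorname{sep}F$ or $g$ has a broken end. In $\sum_jL_j$, an edge $g$ has conductance at most $x_g$, and the conductances at a hub add up to at most $2$. Hence, by (6) and (18),

$$\sum_{h\in M}\sum_j\|\xi_{hj}(\psi)\|^2\le5\rho\cdot2\,(|F|+2|F|)=30\rho|F|. \tag{19}$$

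Let $h=AB$ be in $M$, and let $j$ be good for $h$. For an outer edge $g$, define $\nabla'_g$ as $\nabla_g\psi$, except that at an end $A$ or $B$ we use the value of $\varphi$ at the location of the stub of $g$. Let $a_{hj}$ be the sum of these values at $A$, weighted by $f_g$, and define $b_{hj}$ in the same way at $B$. Both are probability vectors. By (17),

$$a_{hj}-b_{hj}=\xi_{hj}(\psi)+\sum_{g\text{ outer}}f_g\nabla'_g. \tag{20}$$

Now $\nabla'_g=0$ unless $g\in\operatorname{sep}F$ or $g$ has a broken end other than $A$ and $B$. By Cauchy–Schwarz, the last sum in (20) has squared norm at most

$$2\rho\Big(\sum_{g\text{ outer},\ g\in\operatorname{sep}F}\frac{x_g}r+2\sum_{Z\text{ broken}}D_{hj}(Z,Z)\Big).$$

An edge is outer for at most two members of $M$, and each hub has only one colour. By (6) and (18), these bounds add up over all $h$ and $j$ to at most $2\rho(2|F|+10|F|)=24\rho|F|$. Together with (19), this gives

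$$\sum_{h\in M}\sum_j\|a_{hj}-b_{hj}\|^2\le108\rho|F|. \tag{21}$$

Suppose that $F$ disconnects $A_h$ from $B_h$. Then $a_{hj}$ and $b_{hj}$ have disjoint supports, and $a_{hj}$ has at most $1+|F\cap E(A_h)|$ nonzero coordinates. If also $|F\cap E(A_h)|<\sqrt r$, each of the at least $r/2$ good colours contributes at least $1/(2\sqrt r)$ to (21). So there are at most $432\rho|F|/\sqrt r$ such demands. At most $|F|/\sqrt r$ members of $M$ have $|F\cap E(A_h)|\ge\sqrt r$, because their trees are edge-disjoint. This proves the proposition. □

## 5. From fractional relations to whole units

Let $\gamma\ge1$. Say that $G$ has *multicut ratio at most $\gamma$* if, for all nonnegative capacities and every list of pairs of distinct vertices, the minimum multicut is at most $\gamma$ times the maximum fractional multiflow.

This property is unaffected by parallel edges. It passes to minors, as one sees by giving capacity $0$ to deleted edges and a very large capacity to contracted edges. By weak duality, it implies the following in $G$ and in $G'$, for all edge lengths $\ell\ge0$ of total length $\|\ell\|_1$ and all $\eta>0$:

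$$\text{some set of at most }\gamma\|\ell\|_1/\eta\text{ edges separates all pairs at distance at least }\eta. \tag{22}$$

**Theorem 5.1.** *If the undirected graph $G$ has multicut ratio at most $\gamma$, then every instance with support graph $G$ and positive integer weights satisfies $\tau=O(\gamma^{11})\,\alpha$.*

**Proof.** Apply Proposition 4.2 with $r=\lceil(288C_3\gamma)^2\rceil$, and fix $i$. Give every edge of $G'$ capacity $1/12$. Maximize the total flow when each $h\in M$ may send at most one unit between the sets $V(A_h^i)$ and $V(B_h^i)$. By duality, the optimum is

$$\min_{\ell\ge0}\ \frac{\ell(E')}{12}+\sum_{h\in M}\max\big\{0,\,1-\operatorname{dist}_\ell(A_h^i,B_h^i)\big\}. \tag{23}$$

By (22), some set of at most $24\gamma\,\ell(E')$ edges disconnects all pairs of hubs at distance at least $1/24$. By the choice of $r$, at most $\ell(E')/12$ members of $M$ have their hubs that far apart. Hence (23) is at least $\frac{23}{24}|M|$. So in an optimal flow at most $|M|/12$ demands send less than $1/2$.

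Remove these demands, for each of the six values of $i$. At least $|M|/2$ demands remain, and they form a compatible set. For each $i$, their flows can be scaled to value $1$ with load at most $1/6$ on every edge. This gives (7) for all metrics, so $|M|\le2\alpha$ by Lemma 2.3. Since $q\le\alpha$, we obtain

$$\nu^*\le\kappa^*\le3C_3r^5\alpha=O(\gamma^{10})\,\alpha.$$

Finally, duality gives $\ell\in\mathbb R_+^E$ and $z\in\mathbb R_+^R$ with $\ell(E)+z(R)=\nu^*$ and $z_h+\operatorname{dist}_\ell(s_h,t_h)\ge1$ for all $h\in R$. The demands with $z_h\ge1/2$, together with the edges given by (22) for $\eta=1/2$, form a cover. Thus $\tau\le2\gamma\nu^*$. □

**Corollary 5.2.** *If $G$ has no $K_p$ minor, where $p\ge3$, then $\tau=O(\log^{11}p)\,\alpha$ for every demand graph and all positive integer weights.*

**Proof.** By the padded decomposition theorem of Conroy and Filtser [8], for any lengths $\ell$ such a graph has a random partition into sets of diameter less than $1$ that cuts each edge $e$ with probability $O(\log p)\,\ell_e$. Applied to an optimal fractional multicut, this shows that the multicut ratio is $O(\log p)$. □

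Thus, in every proper minor-closed class of support graphs, the five numbers $\alpha,\nu^*,\kappa,\kappa^*,\tau$ agree up to a constant factor. The planar example of [14] shows that $\nu$ cannot be added to this list.
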